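# Variable Length Lossless Coding for a d̄-Distance Class: The Least Favourable Source and a Merging Rule with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax average length coding when a stationary nominal source may have a fraction $\alpha$ of its symbols altered. The class of sources is a ball in Ornstein's $\bar d$-distance, which for a single letter is the total variational distance ball. Firstly, we show that the minimax length of a block exceeds its linear term by at most the excess entropy of the nominal source. Secondly, for every ergodic nominal source of finite excess entropy and every $\alpha>0$, we prove that there is exactly one least favourable stationary source. Its real-valued Shannon code is minimax to within twice the nominal excess entropy, at all block lengths at once. Thirdly, for positive Markov chains that satisfy a condition on their least likely substitution, we find this source and the minimax rate exactly, on an explicit interval of small radii. For asymmetric, positively correlated binary chains on that interval, the least favourable source is not hidden Markov, and no finite-state code attains the minimax rate.

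## I. Introduction

When a source distribution is known only to lie in a compact convex class, the code of minimax average length is the Shannon code of the member with maximum entropy [3], [4]. Charalambous, Charalambous and Loyka [1] solved this problem for the total variational distance ball. Their solution merges the largest nominal probabilities at one level and the smallest at another, and leaves the others unchanged. The same distribution was found by Ho and Yeung [2]. Recently, Kurihara, Yamakawa and Izunaga [5] treated optimal transport balls on a fixed finite set, where the uncertainty becomes a Lipschitz-type penalty on the codeword lengths.

In this paper we ask what becomes of the merged distribution when the nominal source has memory. Is there still one least favourable source, whose code serves for every block length, and is it still obtained by merging?

A ball of total variational radius $R$ consists of the laws obtained by altering the source symbol with probability at most $\alpha=R/2$. We keep this meaning for sequences: an adversary reads a block and alters, on average, at most a fraction $\alpha$ of its symbols. The resulting class is a $\bar d$-ball [6].

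The finite theory gives one optimal distribution for each block length, but it does not relate these distributions to one another. Its uniqueness argument rests on strict concavity of entropy, which is lost in the limit because the entropy rate is affine. Polyanskiy and Wu [7] bound the change of entropy in terms of $\bar d$, linearly so when the log-probabilities are Lipschitz. De Palma and Trevisan [8] give a continuity bound and a Lipschitz duality on infinite lattices. These results bound the minimax rate without identifying it or the source that attains it.

The contributions are as follows.

1. For every stationary nominal source, uncertainty does not increase the penalty for using a finite block (Theorem 1). The bound has the form that Wyner and Ziv [9] obtained for the rate-distortion function.
2. For ergodic nominal sources of finite excess entropy, which include all ergodic hidden Markov sources, the least favourable source is unique at every positive radius. Its code is minimax up to an additive constant independent of block length and radius (Theorem 2).
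3. For positive Markov chains satisfying Assumption (M) below, an explicit merging rule solves the problem at small radii (Theorem 3). This is a counterpart of Gray's low-distortion formula for Markov sources [10]. In one of the two cases allowed by (M), the solution requires infinite memory (Theorem 4).

Section II states the problem, Section III gives the results, and Section IV works out binary examples. Section V concludes, and the longer proofs are in the Appendix.

## II. Problem Formulation

Let $\Sigma$ be a finite alphabet with at least two symbols. Logarithms are natural, so a real-valued length function on $\Sigma^n$ satisfies the Kraft inequality $\sum_x e^{-l(x)}\le1$. Dividing by $\ln D$ and rounding up gives a $D$-ary prefix code at a cost of less than one code letter per block.

For a stationary source $\nu$, write $\nu_n$ for its law on $\Sigma^n$ and $h(\nu)$ for its entropy rate. Put
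$$\mathcal E_n(\nu)\triangleq H(\nu_n)-nh(\nu).$$
This sequence is non-negative and non-decreasing, and its limit is the *excess entropy*. For the nominal source $\mu$ we write simply $\mathcal E_n$ and $\mathcal E$. A Markov chain has $\mathcal E=I(X_0;X_1)$. A *hidden Markov* source, meaning a function of a stationary Markov chain with $k<\infty$ states, has $\mathcal E\le\ln k$. Relative entropy is denoted by $\mathbb D$.

Let $d$ be the Hamming distance, and let $W(\tau,\tau')$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of two laws on $\Sigma^n$. Let $\bar d(\mu,\nu)$ be the minimum of $\Pr(X_0\ne Y_0)$ over stationary couplings. Clearly $W(\mu_n,\nu_n)\le n\bar d(\mu,\nu)$.

**Problem 1.** Given a stationary nominal source $\mu$ and a radius $\alpha\ge0$, define
$$\mathbb B_n(\alpha)\triangleq\{\tau: W(\mu_n,\tau)\le n\alpha\},\qquad 
\mathbb L_n(\alpha)\triangleq\inf_l\max_{\tau\in\mathbb B_n(\alpha)}\mathbb E_\tau\, l .$$
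Determine $\mathbb L_n(\alpha)$, and find a single source whose Shannon code nearly attains it for all $n$.

For $n=1$ this is the problem of [1] with $R=2\alpha$. Define also
$$\mathcal H(\alpha)\triangleq\max\{h(\nu):\nu\text{ stationary},\ \bar d(\mu,\nu)\le\alpha\}.$$
A maximizer is called *least favourable*.

We use the standard facts that $h$ is affine, is upper semicontinuous, and equals the average of its values on the ergodic components [13, Ch. 8]. Stationary couplings with first marginal $\mu$ form a compact convex set, so the maximum exists and $\mathcal H$ is concave and non-decreasing. It equals $\ln|\Sigma|$ exactly when $\alpha\ge\alpha_{\max}$, where $\alpha_{\max}$ is the $\bar d$-distance from $\mu$ to the uniform memoryless source.

## III. Main Results

We first replace the constraint by a penalty and compare different block lengths. We then identify a single least favourable source, and finally compute it for Markov chains.

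### A. Equivalent Pay-off and the Cost of a Finite Block

For $\lambda\ge0$, let $\mathcal Q_n(\lambda)$ be the set of laws $q$ on $\Sigma^n$ such that $q(x)\le e^{\lambda d(x,y)}q(y)$ for all $x,y$. Thus one substitution changes the length $-\ln q$ by at most $\lambda$, which takes the place of $l_{\max}-l_{\min}$ in [1]. These sets are compact and convex, and their members are positive. The family is closed under products, marginals and conditioning on coordinates.

Define
$$F_n(\lambda)\triangleq\min_{q\in\mathcal Q_n(\lambda)}\mathbb E_{\mu}[-\ln q],\qquad 
G_n\triangleq F_n-H(\mu_n)=\min_{q\in\mathcal Q_n(\lambda)}\mathbb D(\mu_n\|q),$$
with $G_0=0$, and let $q_n$ be a minimizer. We omit $\lambda$ when it is fixed. The first lemma is standard finite duality (compare [5], [7]) with its remainder term retained.

**Lemma 1.** *Every law $\tau$ on $\Sigma^n$ satisfies*
$$H(\tau)-\lambda W(\mu_n,\tau)+\mathbb D(\tau\|q_n)\le F_n,\tag{1}$$
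*with equality for $\tau=q_n$.*

*Proof.* See Appendix A. ∎

The next lemma compares block lengths. Using closure under conditioning to obtain superadditivity is an idea familiar from Piani [11].

**Lemma 2.** *Let $q\in\mathcal Q_N(\lambda)$, and let $q^{(j)}$ be its marginal on the sites $j+1,\dots,j+n$. Then*
$$\mathbb D(\mu_N\|q)\ge \mathbb D(\mu_n\|q^{(j)})+G_j+G_{N-n-j}.\tag{2}$$
*Moreover, $f(\lambda)\triangleq\lim F_n/n$ exists, and*
$$nf\le F_n\le nf+\mathcal E_n.\tag{3}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *We have*
$$f(\lambda)=\max_{\nu\ \mathrm{stationary}}\{h(\nu)-\lambda\bar d(\mu,\nu)\}.\tag{4}$$
*Some maximizer $\nu$ satisfies, for all $n$,*
$$\nu_n\in\mathcal Q_n(\lambda),\qquad nf\le\mathbb E_\mu[-\ln\nu_n]\le nf+2\mathcal E.\tag{5}$$

*Proof.* See Appendix C. ∎

At every $\alpha>0$ the concave function $\mathcal H$ has a supporting line, of some slope $\lambda\ge0$. By (4), $f(\lambda)=\max_\beta\{\mathcal H(\beta)-\lambda\beta\}$. Hence every such slope satisfies
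$$\mathcal H(\alpha)=f(\lambda)+\lambda\alpha.\tag{6}$$

**Theorem 1.** *For every stationary $\mu$, every $\alpha\ge0$ and every $n$,*
$$n\mathcal H(\alpha)\le\mathbb L_n(\alpha)\le n\mathcal H(\alpha)+\mathcal E_n(\mu).$$
*Every least favourable source $\nu$ satisfies $\mathcal E_n(\nu)\le\mathcal E_n(\mu)$.*

*Proof.* If $\nu$ is least favourable, then $\nu_n\in\mathbb B_n(\alpha)$, so
$$\mathbb L_n(\alpha)\ge H(\nu_n)=n\mathcal H(\alpha)+\mathcal E_n(\nu).$$
It remains to prove the upper bound, which is an equality at $\alpha=0$. For $\alpha>0$, take $\lambda$ as in (6). The length function $-\ln q_n$ is $\lambda$-Lipschitz, so its average on $\mathbb B_n(\alpha)$ is at most $F_n+n\lambda\alpha$. Now apply (3) and (6). ∎

In particular, when $\mathcal E<\infty$, one finite convex problem with block length $n\ge\mathcal E/\varepsilon$ determines the minimax rate to within $\varepsilon$.

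### B. The Least Favourable Source

Since (4) is not strictly concave in $\nu$, uniqueness needs a different reason. We adapt the domain wall argument against phase transitions in one dimension (see [12]). If there were two maximizers, the adversary could switch from one to the other at a bounded cost. The choice of switching time would then supply an unbounded amount of entropy.

**Lemma 4.** *If $\mu$ is ergodic and $\mathcal E<\infty$, then for each $\lambda\ge0$ the maximizer in (4) is unique and ergodic.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $\mu$ be ergodic with $\mathcal E<\infty$, and let $\alpha>0$.*

1. *There is exactly one least favourable source $\nu^\dagger$, and it is ergodic.*
2. *The lengths $l^\dagger_n=-\ln\nu^\dagger_n$ satisfy, for every $n$,*
$$n\mathcal H(\alpha)\le\mathbb L_n(\alpha)\le\max_{\tau\in\mathbb B_n(\alpha)}\mathbb E_\tau\, l_n^\dagger\le n\mathcal H(\alpha)+2\mathcal E.$$
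3. *The function $\mathcal H$ is continuously differentiable on $(0,\infty)$ and strictly concave on $[0,\alpha_{\max}]$. One substitution changes $l^\dagger_n$ by at most $\mathcal H'(\alpha)$.*

*Proof.* Let $\lambda$ be any supporting slope at $\alpha$, and let $\nu^\dagger$ be least favourable. By (6),
$$h(\nu^\dagger)-\lambda\bar d(\mu,\nu^\dagger)\ge\mathcal H(\alpha)-\lambda\alpha=f(\lambda).$$
Thus $\nu^\dagger$ is the unique maximizer in (4), and $\bar d(\mu,\nu^\dagger)=\alpha$ if $\lambda>0$. This proves 1).

By uniqueness, $\nu^\dagger$ satisfies (5). So $l_n^\dagger$ is $\lambda$-Lipschitz, and its average on $\mathbb B_n(\alpha)$ is at most $nf+2\mathcal E+n\lambda\alpha$. Together with (6) and Theorem 1, this proves 2).

Equations (5) and (6) also give
$$\lambda\alpha=\mathcal H(\alpha)-\lim_{n\to\infty}\tfrac1n\mathbb E_\mu\, l_n^\dagger .$$
The right side does not depend on the choice of $\lambda$. Hence the supporting slope is unique at every $\alpha>0$, and the concave function $\mathcal H$ is continuously differentiable there. For $\alpha<\alpha_{\max}$ the slope is positive. It then determines $\nu^\dagger$, and hence determines $\alpha=\bar d(\mu,\nu^\dagger)$. This gives strict concavity. ∎

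**Remark 1.** The laws $\nu_n^\dagger$ are consistent, so they drive an arithmetic code that does not need to know the block length. For memoryless $\mu$ we have $\mathcal E=0$. Theorem 1 then shows that $\nu^\dagger$ is memoryless, with the merged weights of [1] as its marginal.

### C. A Merging Rule for Markov Sources

Let $\mu$ be a stationary Markov chain with a positive transition matrix $P$. A substitution $abc\to ab'c$, with $b'\ne b$, multiplies the probability of a word by its *ratio*
$$\frac{P(a,b')P(b',c)}{P(a,b)P(b,c)}.$$

**Assumption (M).** The smallest ratio $z_0$ is attained by exactly one substitution $abc\to ab'c$, and $(a,c)\ne(b',b')$.

Let $z_*$ be the second smallest ratio. Ratios come in reciprocal pairs, so $z_0<z_*\le1$. The contexts $(a,c)=(b,b')$ and $(b',b)$ give the same ratio. Therefore (M) leaves two cases:

- *Type I:* at least one of $a,c$ lies outside $\{b,b'\}$.
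- *Type II:* $a=c=b$.

Call the middle site of an occurrence of $ab'c$ a *particle*. The *skeleton* of a sequence is obtained by writing $b$ at every particle. A site is *free* if it is the middle of an occurrence of $abc$ in the skeleton. A *cell* is a maximal interval of free sites.

The sequences with a given skeleton are obtained by writing $b'$ on a set of free sites, no two of them adjacent. In Type I this holds because exchanging $abc$ and $ab'c$ at a site leaves its neighbours unable to be the middle of either word. All cells then have size one. In Type II it holds because both neighbours of a particle carry $b$, and the skeleton has no particles.

For a finite set $V\subset\mathbb Z$, the *hard-core law* with parameter $z$ gives probability $z^{|I|}/Z_V(z)$ to each $I\subset V$ without adjacent elements. For an interval of $m$ sites the normalizing constant is
$$Z_{-1}=Z_0=1,\qquad Z_m=Z_{m-1}+zZ_{m-2}.$$
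The mean of $|I|$ and the entropy of the law are
$$M_m(z)=zZ_m'(z)/Z_m(z),\qquad S_m(z)=\ln Z_m(z)-M_m(z)\ln z.$$

Each particle multiplies the nominal probability by $z_0$. Hence, under $\mu$ and given the skeleton, the cells carry independent hard-core laws with parameter $z_0$.

**Merging rule.** Merge the sequences that share a skeleton into one class, and keep the nominal law of the skeleton. Within each class, replace $z_0$ by a larger parameter $z$. Call the resulting stationary source $\nu^z$.

Let $\kappa_m$ be the probability that a cell of size $m$ starts at a given site. In Type I, only $\kappa_1=\mu(abc)+\mu(ab'c)$ is non-zero. In Type II, the Markov property at the two symbols $b$ bordering the cell gives
$$\kappa_m=K\,P(b,b)^mZ_m(z_0),$$
where $K$ is fixed by $\sum_m\kappa_mM_m(z_0)=\mu(bb'b)$. These numbers decay geometrically, since a cell cannot contain $b'b'$.

For the rule to be optimal, the adversary must be able to produce $\nu^z$ by only adding particles. This is not immediate, because an added particle excludes its neighbours.

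**Lemma 5.** *For every finite $V\subset\mathbb Z$, the hard-core law on $V$ is stochastically increasing, with respect to inclusion, in $z\in(0,1]$.*

*Proof.* See Appendix E. ∎

The range is sharp. On three consecutive sites the middle one is occupied with probability $z/(1+3z+z^2)$, which decreases for $z>1$.

**Theorem 3.** *Assume (M), and let $z_0<z\le z_0^{7/8}z_*^{1/8}$. At the radius*
$$\alpha(z)=\sum_{m\ge1}\kappa_m\big(M_m(z)-M_m(z_0)\big),\tag{7}$$
*the least favourable source is $\nu^z$, and*
$$\mathcal H(\alpha(z))=h(\mu)+\sum_{m\ge1}\kappa_m\big(S_m(z)-S_m(z_0)\big).\tag{8}$$

The function $\alpha(z)$ is continuous and strictly increasing from zero, so this covers an interval of radii starting at zero.

*Proof.* Put $t=z/z_0$ and $\lambda=-\ln z$.

*Step 1: the lower bound.* By Lemma 5 and Strassen's theorem [14], the hard-core laws with parameters $z_0$ and $z$ on a cell can be coupled so that the first set is contained in the second. Doing this independently in all cells gives $\bar d(\mu,\nu^z)\le\alpha(z)$.

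The skeleton is a sliding-block function of the sequence. By the chain rule, $h(\nu^z)$ is the entropy rate of the skeleton plus $\sum_m\kappa_mS_m(z)$. The same holds for $\mu$ with $z_0$ in place of $z$. Hence $h(\nu^z)$ equals the right side of (8).

*Step 2: a Lipschitz code.* Pad $x\in\Sigma^n$ with $x_0=x_{n+1}=b'$. Define its set of particles $I(x)$, its skeleton and its set of free sites $V(x)$ as above, allowing only the sites $1,\dots,n$ to be particles or free. Let $\tilde\mu_n$ be the law of $X_1^n$ given $X_0=X_{n+1}=b'$. Define
$$\tilde q_n(x)=\tilde\mu_n(x)\,t^{|I(x)|}\rho(V(x)),\qquad \rho(V)=Z_V(z_0)/Z_V(z).\tag{9}$$
Each skeleton has the same total mass under $\tilde q_n$ as under $\tilde\mu_n$, so $\tilde q_n$ is a probability law.

For $j\in V$,
$$\frac{Z_V}{Z_{V\setminus\{j\}}}=1+z\,\frac{Z_{V\setminus\{j-1,j,j+1\}}}{Z_{V\setminus\{j\}}}.$$
The left side is the reciprocal of the probability that $j$ is empty. The last fraction is the probability, on $V\setminus\{j\}$, that the neighbours of $j$ are empty. By Lemma 5 both probabilities are non-increasing in $z$, and therefore
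$$1\le\rho(V\setminus\{j\})/\rho(V)\le t.\tag{10}$$

The substitution $abc\to ab'c$ keeps the skeleton and adds one particle. It multiplies $\tilde q_n$ by $z$, and its reverse multiplies $\tilde q_n$ by $1/z$. Any other substitution at a site $i$ has ratio at least $z_*$. It changes $|I|$ by at most two, and changes $V$ only within $\{i-2,\dots,i+2\}$. By (10), it multiplies $\tilde q_n$ by at least $z_*t^{-7}\ge z$. Since this covers every substitution and its reverse, $\tilde q_n\in\mathcal Q_n(\lambda)$.

*Step 3: the upper bound.* We have $\ln\tilde\mu_n=\ln\mu_n+O(1)$. On the sites $3,\dots,n-2$, the padded word has the same particles and free sites as the infinite sequence. By (10) and the decay of $\kappa_m$, the cells meeting the ends contribute $O(1)$ in expectation. Thus
$$f(\lambda)\le\lim_{n\to\infty}\tfrac1n\mathbb E_\mu[-\ln\tilde q_n]
=h(\mu)+\sum_m\kappa_m\Big(\ln\frac{Z_m(z)}{Z_m(z_0)}-M_m(z_0)\ln t\Big).$$
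By the formula for $S_m$, the right side equals $h(\nu^z)-\lambda\alpha(z)$. Now (4) gives
$$\mathcal H(\alpha(z))\le f(\lambda)+\lambda\alpha(z)\le h(\nu^z).$$
Uniqueness follows from Theorem 2. ∎

In Type I the rule moves mass from $b$ to $b'$ in one context, just as the first stage of the algorithm of [1] moves mass between two symbols. In Type II the normalization depends on the size of the whole cell, and this has a consequence for implementation.

A *finite-state code* has a finite set of states, an initial state, and a rule computing $s_{i+1}$ from $(s_i,x_i)$. Its lengths are $l_n(x)=-\sum_{i\le n}\ln p(x_i|s_i)$, for fixed laws $p(\cdot|s)$.

**Theorem 4.** *Under the hypotheses of Theorem 3, in Type II, the source $\nu^z$ is not hidden Markov. Every finite-state code satisfies*
$$\liminf_{n\to\infty}\frac1n\max_{\tau\in\mathbb B_n(\alpha(z))}\mathbb E_\tau\, l_n>\mathcal H(\alpha(z)).$$

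*Proof.* See Appendix F. ∎

**Remark 2.** The proofs of Theorems 3 and 4 apply to any $z$ with $z_0<z\le\sqrt{z_0}$ for which (9) belongs to $\mathcal Q_n(-\ln z)$ for all $n$.

## IV. Illustrative Examples

### A. Binary Chains

Let $\Sigma=\{0,1\}$, $P(0,1)=p$ and $P(1,0)=p'$, where $0<p<p'$ and $p+p'<1$. Up to relabelling, these are all the positive binary chains that are asymmetric and positively correlated. Put
$$z_0=\frac{pp'}{(1-p)^2},\qquad r=\frac{1-p'}{1-p},$$
so that $z_0<r<1$. Changing a $0$ into a $1$ has ratio $z_0$, $r$ or $r^2/z_0$, according as zero, one or two of its neighbours are $1$. Hence (M) holds with Type II, and the particles are the isolated ones.

**Corollary 1.** *For these chains, the conclusions of Theorems 3 and 4 hold on the larger interval*
$$z_0<z\le\min\{\sqrt{rz_0},\ z_0/r^2\}.$$

*Proof.* We check Remark 2. The substitution $000\to010$ multiplies (9) by $z$. Now change $x_i=0$ into $1$, where at least one neighbour is $1$. Let $A$ be the set of particles adjacent to $i$. The change removes exactly these particles, and replaces $V$ by a subset $V'$. By (10), $\rho(V')\ge\rho(V)$.

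Let $V''$ be $V$ with the sites of $A$ and their neighbours removed. The quantity $z^{|A|}Z_{V''}/Z_V$ is the probability that $A$ is occupied. Lemma 5 therefore gives $\rho(V'')\le t^{|A|}\rho(V)$. Also $V'\subset V''$, and $V''\setminus V'$ can contain only a neighbour of $i$ that carries $0$.

It follows that $\tilde q_n$ is multiplied by a factor in $[r/t,\,rt]$ if one neighbour is $1$, and in $[r^2/(z_0t^2),\,r^2/z_0]$ if both are. The hypotheses say that $zt\le r$ and $r^2/z_0\le1/z$. These place both intervals inside $[z,1/z]$. ∎

At the other end of the range, memory ceases to be useful. Suppose that $p'\ge1/2$ and $\beta\triangleq\mu(1)+\alpha\le1/2$, and let $h_2$ be the binary entropy function. The single-letter solution of [1] gives $\mathcal H(\alpha)\le h_2(\beta)$. Equality holds if and only if $\beta\ge1-p'$, by the following standard domination argument (compare [15]).

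If $\beta\ge1-p'$, take independent uniform variables $U_i$ and the stationary solution of
$$X_i=\mathbf 1\{U_i\le P(X_{i-1},1)\},\qquad Y_i=\mathbf 1\{U_i\le\beta\}.$$
Then $X_i\le Y_i$, so this coupling has cost $\alpha$. Conversely, equality forces a memoryless source of parameter $\beta$ and a coupling with $X_i\le Y_i$. Then $\mu(1)(1-p')^{n-1}\le\beta^n$ for all $n$, so $\beta\ge1-p'$.

### B. A Specific Chain

Take $p=0.1$ and $p'=0.6$. Then $z_0=2/27$, $r=4/9$ and $h(\mu)\approx0.375$ nats. Corollary 1 applies to $z=0.18$, for which (7) gives $\alpha\approx0.049$, or $R\approx0.099$.

| Quantity at this radius | Nats per symbol |
|---|---|
| Lipschitz bound $h(\mu)+\alpha\ln(1/z_0)$, by the method of [7] | 0.503 |
| Single-letter minimax code of [1] | 0.489 |
| Exact minimax rate (8) | 0.480 |

The single-letter code becomes optimal at $\alpha=9/35$, and compression ceases at $\alpha_{\max}=5/14$.

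## V. Conclusions

For an ergodic nominal source of finite excess entropy, each $\bar d$-ball contains a unique least favourable source. This source has no more excess entropy than the nominal one, and its Shannon code is minimax up to a constant at every block length. For positive Markov chains satisfying (M), at small radii, it is obtained by merging the sequences with a common skeleton. Even a two-state nominal chain can then require infinite memory.

Two questions are not settled here. We have no explicit small-radius solution when (M) fails, as it does for the symmetric binary chain, nor one for intermediate radii. We also do not know whether uniqueness can fail for an ergodic source of infinite excess entropy.

## Appendix: Proofs

### A. Proof of Lemma 1

Since $-\ln q_n$ is $\lambda$-Lipschitz,
$$H(\tau)+\mathbb D(\tau\|q_n)=\mathbb E_\tau[-\ln q_n]\le F_n+\lambda W(\mu_n,\tau),$$
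which is (1).

Let $\phi$ range over the $\lambda$-Lipschitz functions vanishing at a fixed word, a compact convex set. Kantorovich duality and the minimax theorem give
$$\begin{aligned}
\max_\tau\{H(\tau)-\lambda W(\mu_n,\tau)\}
&=\max_\tau\min_\phi\{H(\tau)-\mathbb E_\tau\phi+\mathbb E_\mu\phi\}\\
&=\min_\phi\Big\{\ln\sum_xe^{-\phi(x)}+\mathbb E_\mu\phi\Big\}=F_n .
\end{aligned}$$
By (1), a maximizing $\tau$ has $\mathbb D(\tau\|q_n)=0$, so it equals $q_n$. ∎

### B. Proof of Lemma 2

Expand $\mathbb D(\mu_N\|q)$ by the chain rule. Take first the window, then the $j$ sites to its left, and then the sites to its right. The first term is $\mathbb D(\mu_n\|q^{(j)})$.

By joint convexity of $\mathbb D$, the second term is at least $\mathbb D(\mu_j\|\bar q)$, where $\bar q$ is the $\mu$-average of the conditional laws of $q$. Since $\bar q\in\mathcal Q_j(\lambda)$, this is at least $G_j$. In the same way, the third term is at least $G_{N-n-j}$. This proves (2).

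With $j=0$, (2) shows that $G_n$ is superadditive. Taking products shows that $F_n$ is subadditive. By Fekete's lemma, $f$ exists, $F_n\ge nf$, and $G_n\le n(f-h(\mu))$. Adding $H(\mu_n)$ to the last inequality completes (3). ∎

### C. Proof of Lemma 3

For stationary $\nu$, (1) gives $nh(\nu)-n\lambda\bar d(\mu,\nu)\le F_n$. So the right side of (4) is at most $f$.

For the converse, put $g=f-h(\mu)$ and $\epsilon_n=ng-G_n$. By (3), $0\le\epsilon_n\le\mathcal E_n$. Let $N\to\infty$ along a sequence on which $\epsilon_N\to\epsilon^*\triangleq\limsup_n\epsilon_n$.

Take an optimal coupling of $\mu_N$ and $q_N$, and average its marginals over the $N-n+1$ windows of length $n$. Along a subsequence these averages converge for every $n$. The limits are consistent and shift invariant, so they define a stationary coupling of $\mu$ with a source $\nu$. In particular,
$$\bar d(\mu,\nu)\le\lim W(\mu_N,q_N)/N.$$
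The averaged second marginals $\bar q_{N,n}$ belong to $\mathcal Q_n(\lambda)$, and hence so does their limit $\nu_n$.

For each of the $n$ possible offsets, divide the block into full windows and at most $2n$ remaining sites. Subadditivity and concavity of entropy, averaged over the offsets, give
$$H(q_N)\le\frac Nn H(\bar q_{N,n})+2n\ln|\Sigma|.$$
By Lemma 1, $F_N=H(q_N)-\lambda W(\mu_N,q_N)$. Dividing by $N$ and passing to the limit gives $f\le H(\nu_n)/n-\lambda\bar d(\mu,\nu)$. Letting $n\to\infty$ proves (4), with $\nu$ as a maximizer.

The lower bound in (5) follows from $\nu_n\in\mathcal Q_n(\lambda)$ and (3). For the upper bound we may assume $\mathcal E<\infty$. By (2),
$$\mathbb D(\mu_n\|q_N^{(j)})\le ng-\epsilon_N+\epsilon_j+\epsilon_{N-n-j}.$$
Average over $j$, use convexity, and let $N\to\infty$. The averages of $\epsilon_j$ have upper limit at most $\epsilon^*$, so
$$\mathbb D(\mu_n\|\nu_n)\le ng+\epsilon^*\le ng+\mathcal E.$$
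Adding $H(\mu_n)\le nh(\mu)+\mathcal E$ gives (5). ∎

### D. Proof of Lemma 4

Take a maximizer, and decompose an optimal stationary coupling of it with $\mu$ into ergodic components. Since $\mu$ is ergodic, almost every component has first marginal $\mu$. The entropy rate of the second marginal and the cost of the coupling both average over the components. Hence almost every second marginal is an ergodic maximizer. It therefore suffices to exclude two distinct ergodic maximizers $\nu$ and $\nu'$.

By the ergodic theorem, applied to a word on which they differ, there are sets $A_m\subset\Sigma^m$ with $\nu_m(A_m)\to1$ and $\nu'_m(A_m)\to0$. Fix an integer $k$ and let $N=km$.

For $1\le j\le k$, define a law $\tau_j$ on $\Sigma^N$ as follows. Draw $X\sim\mu_N$. Pass its first $jm$ symbols through the channel given by an optimal coupling of $\mu_{jm}$ with $\nu_{jm}$. Independently, pass the remaining symbols through the channel given by an optimal coupling of $\mu_{N-jm}$ with $\nu'_{N-jm}$. Let $\tau_j$ be the law of the output.

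By data processing, the mutual information between the two parts of the output is at most that between the two parts of $X$. The latter is $\mathcal E_{jm}+\mathcal E_{N-jm}-\mathcal E_N\le\mathcal E$. Consequently,
$$\begin{aligned}
H(\tau_j)&\ge jm\,h(\nu)+(N-jm)\,h(\nu')-\mathcal E,\\
W(\mu_N,\tau_j)&\le jm\,\bar d(\mu,\nu)+(N-jm)\,\bar d(\mu,\nu').
\end{aligned}$$
Thus $H(\tau_j)-\lambda W(\mu_N,\tau_j)\ge Nf-\mathcal E$. By (1) and (3), $\mathbb D(\tau_j\|q_N)\le2\mathcal E$ for every $j$.

The sets $C_j=A_m^{\,j}\times(\Sigma^m\setminus A_m)^{k-j}$ are disjoint, so one of them has $q_N(C_j)\le1/k$. For that index, data processing gives
$$2\mathcal E\ge\mathbb D(\tau_j\|q_N)\ge\tau_j(C_j)\ln k-\ln2 .$$
By the union bound, $\min_j\tau_j(C_j)\to1$ as $m\to\infty$. Hence $\ln k\le2\mathcal E+\ln2$ for every $k$, a contradiction. ∎

### E. Proof of Lemma 5

The law on $V$ is a product over its maximal intervals, so it suffices to treat $V=\{1,\dots,m\}$. We use induction on $m$, the case $m=0$ being trivial. Primes denote derivatives in $z$.

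*An inequality for the partition functions.* Put $w_k=Z_k/Z_{k-1}$ and $\delta_k=w_k'/w_k$. Then $w_0=1$, $\delta_0=0$, and
$$w_{k+1}=1+\frac z{w_k},\qquad \delta_{k+1}=\frac{1-z\delta_k}{w_k+z}.$$
By induction, $w_k\ge1$ and $0\le\delta_k\le1/(1+z)$. We claim that
$$(w_k-1)\delta_{k+1}\le\delta_k\qquad(k\ge1).\tag{11}$$
Substituting for $\delta_{k+1}$ turns (11) into $w_k-1\le(1+z)w_k'$. Multiplying by $w_{k-1}$ turns this into
$$z\le(1+z)(1-z\delta_{k-1}).$$
The right side is at least $1$, so (11) holds for $z\le1$.

*Moving the first particle.* Define $\gamma_0=0$, and define $\gamma_1,\dots,\gamma_m$ by
$$\gamma_{j-1}\Big(1-\frac1{w_k}\Big)+\frac{\gamma_j}{w_{k-1}}=\delta_k,\qquad k=m-j+1.\tag{12}$$
If $0\le\gamma_{j-1}\le w_k\delta_{k+1}$, then (11) and (12) give $0\le\gamma_j\le w_{k-1}\delta_k$. Hence all $\gamma_j$ are non-negative. Let $\Gamma_j=\gamma_1+\dots+\gamma_j$, with empty sums equal to zero.

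Let $J$ be the first occupied site, with $J=\infty$ if there is none. Put $\pi_j=\Pr(J=j)$ and
$$T_j=\Pr(J\ge j)=Z_{m-j+1}/Z_m\qquad(1\le j\le m+2).$$
Summing (12) gives $\Gamma_{j-1}+\gamma_j/w_{m-j}=\delta_m+\dots+\delta_{m-j+1}$. The right side is $-T'_{j+1}/T_{j+1}$, so
$$-T_{j+1}'=\Gamma_{j-1}T_{j+1}+\gamma_jT_{j+2}\qquad(0\le j\le m).$$
Taking differences, and using $\pi_\infty=T_{m+1}=T_{m+2}$, we obtain
$$\pi_j'=\gamma_jT_{j+2}-\Gamma_{j-2}\pi_j\quad(1\le j\le m),\qquad \pi_\infty'=-\Gamma_m\pi_\infty.\tag{13}$$

*The induction step.* Let $\phi$ be an increasing function of the occupied set. By the induction hypothesis, each $\mathbb E[\phi\mid J=j]$ is non-decreasing in $z$. Hence (13) gives
$$(\mathbb E\phi)'\ge\sum_{j\in\{1,\dots,m,\infty\}}\pi_j'\,\mathbb E[\phi\mid J=j]
=\sum_{j=1}^m\gamma_jT_{j+2}\big(\mathbb E[\phi\mid J=j]-\mathbb E[\phi\mid J\ge j+2]\big).$$
Under both conditions, the sites $j+2,\dots,m$ carry the same hard-core law. Among the earlier sites, the first condition occupies only $j$ and the second occupies none. Every term is therefore non-negative. ∎

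### F. Proof of Theorem 4

Put $\sigma=(1+\sqrt{1+4z})/2$ and $\theta=(1-\sigma)/\sigma\in(-1,0)$. Then
$$Z_{k-2}(z)=\sigma^{k-1}\frac{1-\theta^k}{1-\theta},\qquad z=\frac{|\theta|}{(1-|\theta|)^2}.$$
Let $\theta_0$ correspond to $z_0$, so that $|\theta_0|<|\theta|$.

For $k\ge3$, the word $u_k=b'b'\,b^k\,b'b'$ occurs exactly when it occurs in the skeleton and its cell, of size $k-2$, is empty. Therefore
$$\nu^z(u_k)=\mu(u_k)\frac{Z_{k-2}(z_0)}{Z_{k-2}(z)}=C\eta^k\,\frac{1-\theta_0^k}{1-\theta^k}$$
for some constants $C,\eta>0$.

For a hidden Markov source, the probability of $u_k$ has the form $\mathbf v^{\mathsf T}B^k\mathbf w$ for a finite matrix $B$. Its generating function is then rational. So if $\nu^z$ were hidden Markov, the following function would be rational:
$$\sum_{k\ge1}\frac{1-\theta_0^k}{1-\theta^k}\,\xi^k=\sum_{j\ge0}\Big(\frac{\theta^j\xi}{1-\theta^j\xi}-\frac{\theta_0\theta^j\xi}{1-\theta_0\theta^j\xi}\Big).$$
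The right side is meromorphic in the plane. It has a pole at every $\theta^{-j}$, unless $\theta_0$ is an integer power of $\theta$. That power would have to be odd and at least three, which would give
$$z_0\le\frac{|\theta|^3}{(1-|\theta|^3)^2}<\frac{\theta^2}{(1-|\theta|)^4}=z^2.$$
This contradicts $z\le\sqrt{z_0}$. Hence $\nu^z$ is not hidden Markov.

Now suppose that a finite-state code violates the stated inequality. Since $\nu^z_n\in\mathbb B_n(\alpha(z))$, we have $\liminf\frac1n\mathbb E_{\nu^z}l_n\le h(\nu^z)$. Run the code on $Y\sim\nu^z$. Along a subsequence attaining the lower limit, take a limit of the time averages of the law of $(s_i,Y_i)$. This gives a stationary pair process that obeys the next-state rule and has second marginal $\nu^z$. By lower semicontinuity,
$$\mathbb E[-\ln p(Y_0|s_0)]\le h(\nu^z).$$

The past of the pair process determines $s_0$. Its entropy rate is therefore $H(Y_0\mid(s_i,Y_i)_{i<0})$, and this is at least $h(\nu^z)$. By the equality case of Gibbs' inequality, the conditional law of $Y_0$ given that past is $p(\cdot|s_0)$. So the pair process is a finite Markov chain and $\nu^z$ is hidden Markov, a contradiction. ∎

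## References

[1] T. Charalambous, C. D. Charalambous and S. Loyka, "Variable length lossless coding for variational distance class: An optimal merging algorithm," arXiv:1202.0136, 2012.

[2] S.-W. Ho and R. W. Yeung, "The interplay between entropy and variational distance," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] F. Topsøe, "Information theoretical optimization techniques," *Kybernetika*, vol. 15, 1979.

[4] D. Kazakos, "Robust noiseless source coding through a game theoretic approach," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] K. Kurihara, Y. Yamakawa and Y. Izunaga, "A unifying view of distributionally robust optimization for probability smoothing via maximum entropy," arXiv:2610.25684, 2026.

[6] R. M. Gray, D. L. Neuhoff and P. C. Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory," *Ann. Probab.*, vol. 3, 1975.

[7] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

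[8] G. De Palma and D. Trevisan, "The Wasserstein distance of order 1 for quantum spin systems on infinite lattices," arXiv:2210.11446.

[9] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[10] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[11] M. Piani, "Relative entropy of entanglement and restricted measurements," *Phys. Rev. Lett.*, vol. 103, 2009.

[12] B. Simon and A. D. Sokal, "Rigorous entropy-energy arguments," *J. Stat. Phys.*, vol. 25, 1981.

[13] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[14] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[15] T. M. Liggett and J. E. Steif, "Stochastic domination: the contact process, Ising models and FKG measures," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.
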